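# The Semidefinite Program for Blind Constant Modulus Equalization Is Exact for Long Blocks and Small Wiener Error

Claude

*Autonomous unpublished manuscript*

***Abstract*—We analyze the semidefinite program (SDP) of Maričić, Luo and Davidson for blind constant modulus (CM) equalization, with i.i.d. BPSK or proper complex CM symbols, a finite impulse response channel and white Gaussian noise. Suppose that the Wiener equalizer for some delay has mean square error at most 0.01, and that the block length $N$ exceeds a constant times $m^2\log^5N$, where $m$ counts the symbols and noise samples seen by the equalizer. We prove that, with high probability, the SDP has no gap and a global minimizer of the noisy CM cost can be extracted by linear algebra. The channel need not be invertible. We also bound the distance from this minimizer to a Wiener equalizer of nearly optimal delay. For a fixed channel matrix of full column rank and small noise standard deviation $\sigma$, the distance to a perfect equalizer is $O(\sigma^2+\sigma\sqrt{m/N})$ up to logarithms. The exponent of $\sigma$, previously exponentially small in the squared equalizer length, thus becomes one, which is optimal. An example shows that the SDP can have a gap if the condition on the Wiener error is dropped.**

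***Index Terms*—Blind equalization, constant modulus, semidefinite programming, sums of squares.**

## I. Introduction

A receiver without a training sequence can choose its equalizer by making the modulus of the output as nearly constant as possible [2], [3]. The resulting cost is a nonconvex quartic, typically with a separate local minimum for each usable delay. Maričić, Luo and Davidson [1] replaced its minimization by a sum-of-squares SDP, followed by alternating projections. For an equalizer with $n$ coefficients and noise level $\sigma=10^{-\mathrm{SNR}/20}\to0$, they bounded the expected distance to a noise-free optimal equalizer by

$$O\big(\sigma^{\beta\,2^{-(n^2+3n)/2}}\big),\tag{1.1}$$

with an unspecified $\beta\in(0,1]$. Their analysis requires perfect noise-free equalization to be possible. It also presupposes that the projections return a bounded point of a correctly identified subspace. It leaves open whether the SDP solves the noisy problem.

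In this paper, we show that it does, for the random model of Section II. If the best Wiener equalizer has mean square error (MSE) at most $1/100$ and the block length is nearly quadratic in the dimension, then with high probability the SDP is exact and yields a global minimizer of the CM cost (Theorem IV.1). The threshold is independent of the dimensions, and baud spaced channels with spectral nulls are allowed. For channel matrices of full column rank, the exponent in (1.1) improves to one, which is best possible (Section V). Unlike (1.1), these results need random symbols and a minimum block length, and they exclude an event of small probability.

Later convex treatments of the CM criterion include [4]–[6]. Proposition 2 of the arXiv version of [4] asserts that the SDP has no gap for even quartics. Its argument treats the quadratic monomials as free variables, and Section VI-B shows that the assertion fails even for CM costs. We know of no earlier valid proof of exactness in noise.

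For the infinite-sample cost, CM minima are known to lie near Wiener equalizers, with an excess MSE of the order of the squared Wiener error [7], [8]. That part of our bound is therefore not new. General exactness theorems such as [9], [10] concern a minimizer that is unique, at least up to sign, whereas here many delays may be tied. Tensor methods [11], [12] recover components approximately under spectral-norm perturbations, without showing that a relaxation has no gap. For square instantaneous mixtures with independent samples, a different estimator has sample size and sampling error of the same orders as ours, up to logarithms [13].

Our main tool is a sum-of-squares certificate fitted to all competing delays at once, with dimension-free bounds. Building a certificate at the unknown noisy optimizer is an idea used in [14], and correcting a Gram matrix by a representation of the zero polynomial is used in [15].

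Section II gives the model. Section III constructs the certificate and the post-processing step, and Section IV proves the main theorem. Section V treats fractionally spaced equalizers, Section VI gives two examples, and Section VII concludes. The appendices prove the interpolation and concentration lemmas.

We use the following notation. The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and a phase is an element of $\mathbb F$ of modulus one. Hermitian matrices over $\mathbb F$ form a real Hilbert space under $\langle X,Y\rangle=\operatorname{tr}XY$. We write $[z]=zz^H$, and $X\otimes Y$ is the operator $M\mapsto\langle Y,M\rangle X$ on this space. The norm $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix or operator, and $\|\cdot\|_F$ is the Frobenius norm. The constants $C$, and those implied by $O(\cdot)$ in proofs, are absolute.

## II. Blind CM Equalization

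The symbols $a_k\in\mathbb F$ are i.i.d., with $|a_k|=1$ and $\mathbb Ea_k=0$. In the complex case we also assume $\mathbb Ea_k^2=0$, as holds for QPSK. Put $\kappa=2$ if $\mathbb F=\mathbb R$ and $\kappa=1$ if $\mathbb F=\mathbb C$.

There are $p\ge1$ subchannels over $\mathbb F$ of memory $L$, each followed by $\ell$ equalizer taps. Put $n=p\ell$, $d=\ell+L$ and $m=n+d$. The receiver observes the sliding windows

$$x_k=\begin{pmatrix}H&\sigma I\end{pmatrix}s_k,\qquad s_k=(a_k,\dots,a_{k-d+1},g_k^T)^T\in\mathbb F^m,\qquad 1\le k\le N.\tag{2.1}$$

Here $H$ is the $n\times d$ convolution matrix and $\sigma>0$. The vector $g_k$ holds the last $\ell$ samples of $p$ white Gaussian sequences of unit variance, circular if $\mathbb F=\mathbb C$. These sequences are independent of one another and of the symbols. The CM cost is

$$f(w)=\frac1N\sum_{k=1}^N\big(|w^Hx_k|^2-1\big)^2,\qquad f_{\min}=\min_wf(w).\tag{2.2}$$

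Let $R=HH^H+\sigma^2I$ and $B=R^{-1/2}H=(b_1,\dots,b_d)$, so that $\|B\|\le1$. For the analysis only, we use the variable $z=R^{1/2}w$. For fixed $w$,

$$\mathrm{MSE}_i(w):=\mathbb E|w^Hx_k-a_{k-i+1}|^2=\epsilon_i+\|z-b_i\|^2,\qquad\epsilon_i=1-\|b_i\|^2.\tag{2.3}$$

Thus the $i$th Wiener equalizer is $w_i=R^{-1/2}b_i$. We call $\epsilon=\min_i\epsilon_i$ the *Wiener error*.

## III. Convex Reformulation and Its Certificate

### A. SDP Formulation

Let $\mathcal D$ be the closed cone of sums of squares of real polynomials of degree at most two in the real coordinates of $w$. The SDP of [1] is

$$\bar\tau=\max\{\tau: f-\tau\in\mathcal D\}.\tag{3.1}$$

Its dual, over linear functionals $\Lambda$ on polynomials of degree at most four, is

$$\text{minimize }\Lambda(f)\quad\text{subject to }\Lambda(1)=1,\quad\Lambda\ge0\text{ on }\mathcal D.\tag{3.2}$$

Clearly $0\le\bar\tau\le f_{\min}$. We call the SDP *exact* if $\bar\tau=f_{\min}$. Point evaluations are feasible in (3.2), so its optimal value is then also $f_{\min}$.

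Let $\mathcal S$ be the linear span of the operators $[z]\otimes[z]$, $z\in\mathbb F^n$. For feasible $\Lambda$, the moment operator $\Lambda([z]\otimes[z])$ is positive semidefinite. It lies in $\mathcal S$, because it is orthogonal to every operator orthogonal to $\mathcal S$.

### B. The Certificate

This subsection is deterministic and uses only $\|B\|\le1$ and $\epsilon\le1/100$. Define

$$\mathcal T_0=\sum_{j=1}^d[b_j]\otimes[b_j],\qquad F_0(z)=\langle[z],\mathcal T_0[z]\rangle=\sum_j|b_j^Hz|^4.$$

Since $(b_j^HXb_j)^2\le\|b_j\|^2\|Xb_j\|^2$, we have $0\preceq\mathcal T_0\preceq\mathcal I$. Section IV reduces the CM problem to maximizing a perturbation of $F_0$ on the unit sphere. The competing delays are those in

$$J=\{i:\epsilon_i\le1/40\},$$

and $B_J$ denotes the corresponding columns of $B$. We first locate the unperturbed maxima, in the spirit of [7], [8].

*Lemma III.1:* There are unit vectors $v_i$, $i\in J$, with the following properties.

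(a) $b_i^Hv_i=\sqrt{1-t_i}$, where $\epsilon_i\le t_i\le\epsilon_i+\epsilon_i^2\le0.026$. Moreover, $\|v_i-b_i\|\le3\epsilon_i$ and
$$(1-\epsilon_i)^2\le F_0(v_i)\le1-2\epsilon_i(1-\epsilon_i).$$

(b) The matrix $\mathcal T_0[v_i]$ has eigenvector $v_i$, with eigenvalue $F_0(v_i)\ge0.95$. Its other eigenvalues lie in $[0,0.027]$.

(c) The matrix $V=(v_i)_{i\in J}$ satisfies $\|V-B_J\Gamma\|\le0.029$ for a diagonal $\Gamma$ with entries in $[1,1.014]$.

*Proof:* For unit $z$, put $t=1-|b_i^Hz|^2\ge\epsilon_i$. Then $\sum_{j\ne i}|b_j^Hz|^2\le t$, so

$$(1-t)^2\le F_0(z)\le1-2t(1-t).\tag{3.3}$$

Let $v_i$ maximize $F_0$ subject to $t\le1/2$, with its phase chosen so that $b_i^Hv_i>0$. Comparison with $b_i/\|b_i\|$ gives $F_0(v_i)\ge(1-\epsilon_i)^2$. Hence $2t_i(1-t_i)\le2\epsilon_i-\epsilon_i^2$.

The function $2t(1-t)$ increases on $[0,1/2]$. At $t=\epsilon_i+\epsilon_i^2$ it equals $2\epsilon_i-4\epsilon_i^3-2\epsilon_i^4\ge2\epsilon_i-\epsilon_i^2$. This bounds $t_i$, and (3.3) gives the upper bound on $F_0(v_i)$. The component of $b_i$ orthogonal to $v_i$ has squared norm $t_i-\epsilon_i\le\epsilon_i^2$. Thus $\|v_i-b_i\|\le t_i+\epsilon_i$, which proves (a).

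The constraint $t\le1/2$ is inactive, so $(\mathcal T_0[v_i])v_i=F_0(v_i)v_i$. Write $q_{ji}=b_j^Hv_i$. For unit $v'\perp v_i$,

$$v'^H(\mathcal T_0[v_i])v'=\sum_j|q_{ji}|^2|b_j^Hv'|^2\le\epsilon_i^2+t_i\le0.027.$$

This proves (b).

The eigenvector equations read $V=B_J\Gamma+B\Gamma'$, where

$$\Gamma_{ii}=\frac{(1-t_i)^{3/2}}{F_0(v_i)},\qquad\Gamma'_{ji}=\frac{|q_{ji}|^2q_{ji}}{F_0(v_i)}\quad(j\ne i),\qquad\Gamma'_{ii}=0.$$

By (3.3), $1\le\Gamma_{ii}\le(1-t_i)^{-1/2}\le1.014$. By Cauchy–Schwarz,

$$\|\Gamma'c\|^2\le0.95^{-2}\sum_j\Big(\sum_{i\in J}|q_{ji}|^2\Big)\Big(\sum_{i\in J\setminus\{j\}}|q_{ji}|^4|c_i|^2\Big)\le\Big(\frac{0.026}{0.95}\Big)^2\|V\|^2\|c\|^2.$$

Hence $\|V\|\le1.014+0.0274\|V\|$. It follows that $\|V\|\le1.043$ and $\|\Gamma'\|\le0.029$. Q.E.D.

The next two lemmas are proved in Appendix A. They concern unit vectors $u_i$, $i\in J$, which may be linearly dependent, such that $U=(u_i)_{i\in J}$ satisfies

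$$\|U\|^2\le1.1,\qquad\sum_{j\in J\setminus\{i\}}|u_j^Hu_i|^2\le0.04\quad(i\in J).\tag{3.4}$$

Put $U_i=[u_i]$ and $Q_i=I-U_i$.

*Lemma III.2:* Assume (3.4). For $k\in J$ and real numbers $\theta_j$, $j\ne k$, there is a real linear combination $A$ of the $U_j$, $j\ne k$, such that $\langle Q_kAQ_k,U_j\rangle=\theta_j$ for all $j\ne k$ and $\|A\|\le1.5\max_j|\theta_j|$.

Given Hermitian matrices $Z_i$, define the self-adjoint operator

$$\mathcal ZX=\sum_{i\in J}\big(\langle U_i,X\rangle Z_i+\langle Z_i,X\rangle U_i-Z_iXU_i-U_iXZ_i\big).\tag{3.5}$$

Substitution shows that $(\mathcal Z[z])z=0$ for every $z$. In particular $\langle[z],\mathcal Z[z]\rangle=0$, so adding $\mathcal Z$ to a Gram operator does not change the polynomial it represents.

Call a Hermitian family $(Y_k)_{k\in J}$ *admissible* if $Y_ku_k=0$ and $\langle Y_k,U_j\rangle=\langle Y_j,U_k\rangle$ for all $j,k$. The family $(\mathcal ZU_k)$ is always admissible. The converse holds with a dimension-free bound.

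*Lemma III.3:* Assume (3.4). For every admissible family there are Hermitian $Z_i$ such that $\mathcal ZU_k=Y_k$ for all $k$ and $\max_i\|Z_i\|\le12\max_k\|Y_k\|$.

*Theorem III.1:* There is an absolute constant $\eta>0$ with the following property. Let $\|B\|\le1$ and $\epsilon\le1/100$. Let $\mathcal E$ be a self-adjoint operator with

$$\|\mathcal E\|\le\eta,\qquad\sum_{i\in J}\xi_i^2\le\eta^2,\qquad\text{where }\xi_i=\|(\mathcal E[v_i])v_i\|.\tag{3.6}$$

Put $\mathcal T=\mathcal T_0+\mathcal E$, $F(z)=\langle[z],\mathcal T[z]\rangle$ and $\lambda=\max_{\|z\|=1}F(z)$. Then there are unit vectors $u_i$, $i\in J$, for which the following hold.

(a) $\|u_i-v_i\|\le6\xi_i$ and $F(v_i)\le F(u_i)\le F(v_i)+4\xi_i^2$.

(b) There are Hermitian $D_i$ with $\langle D_i,U_j\rangle=\delta_{ij}$, and an operator $\mathcal G\succeq0$ with kernel $\mathcal K=\operatorname{span}\{U_i\}$, such that

$$\lambda\|z\|^4-F(z)=\langle[z],\mathcal G[z]\rangle+\sum_{i\in J}\gamma_i\langle D_i,[z]\rangle^2,\qquad\gamma_i=\lambda-F(u_i)\ge0.\tag{3.7}$$

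(c) Every $\mathcal M\in\mathcal S$ with range in $\mathcal K$ is a linear combination of the $U_i\otimes U_i$.

*Proof:* Throughout, $\eta$ is taken sufficiently small.

*Step 1: The perturbed maxima.* Fix $i\in J$ and let $v=v_i$. Up to phase, a unit vector has the form $z=cv+sv'$, where $v'\perp v$ is a unit vector, $s\ge0$ and $c=\sqrt{1-s^2}$. Then

$$[z]-[v]=csY+s^2([v']-[v]),\qquad Y=vv'^H+v'v^H.$$

We have $\langle Y,\mathcal T_0Y\rangle\le4v'^H(\mathcal T_0[v])v'$. Expanding $F$ and using Lemma III.1(b) gives

$$F(z)-F(v)\le4\xi_is+(6\cdot0.027-2\cdot0.95)s^2+O(\eta s^2+s^3)\le4\xi_is-s^2$$

for $s\le s_0$, where $s_0>0$ is absolute. Let $u_i$ maximize $F$ on the cap $s\le s_0$, with $v^Hu_i>0$. At $u_i$ we have $s\le4\xi_i<s_0$. This gives (a), and also the stationarity equation $(\mathcal TU_i)u_i=F(u_i)u_i$.

Since $\|U-V\|\le6\eta\le0.001$, Lemma III.1(c) yields

$$\|U-B_J\Gamma\|\le0.03,\qquad\|U\|\le1.044,\qquad\|u_i-b_i\|\le0.045.\tag{3.8}$$

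Furthermore,

$$\Big(\sum_{j\in J\setminus\{i\}}|u_j^Hu_i|^2\Big)^{1/2}\le1.014\big(\sqrt{0.026}+0.001\big)+0.03<0.2.$$

Thus (3.4) holds. We also have $0.9801-\eta\le\lambda\le1+\eta$ and $\gamma_i\le0.051$.

*Step 2: Prescribing the kernel.* Apply Lemma III.2 with $\theta_j=|u_j^Hu_k|^2$ to obtain $A_k$ with $\|A_k\|\le0.06$. Set $D_k=U_k-Q_kA_kQ_k$. Then $D_ku_k=u_k$ and $\langle D_k,U_j\rangle=\delta_{kj}$. Define

$$Y_k=\mathcal TU_k-\lambda U_k+\gamma_kD_k=\big(\mathcal TU_k-F(u_k)U_k\big)+\gamma_k(D_k-U_k).$$

The first expression shows that $\langle Y_k,U_j\rangle$ is symmetric in $j,k$, and the second shows that $Y_ku_k=0$. By (a) and Lemma III.1(b),

$$\|Y_k\|\le0.027+O(\eta)+0.051\cdot0.06\le0.031.$$

Lemma III.3 gives $\mathcal Z$ with $\mathcal ZU_k=Y_k$ and $\|Z_i\|\le0.372$. Put

$$\mathcal G=\lambda\mathcal I-\mathcal T+\mathcal Z-\sum_i\gamma_iD_i\otimes D_i.$$

Then (3.7) holds, and $\mathcal GU_k=0$ for every $k$.

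*Step 3: Positivity.* It remains to show that $\mathcal G$ is positive definite on $\mathcal K^\perp$. Let $X\perp\mathcal K$ with $\|X\|_F=1$. The first two terms of (3.5) do not contribute, so

$$\langle X,\mathcal ZX\rangle=-2\sum_i(Xu_i)^HZ_i(Xu_i)\ge-0.744\|XU\|_F^2.$$

Since $A_i\in\mathcal K$, we have $\langle D_i,X\rangle=2\operatorname{Re}(u_i^HA_iXu_i)$. Hence

$$\sum_i\gamma_i\langle D_i,X\rangle^2\le0.001\|XU\|_F^2.$$

For $i\in J$, the equation $u_i^HXu_i=0$ and (3.8) give $|b_i^HXb_i|\le0.045(\|Xb_i\|+\|Xu_i\|)$. For $j\notin J$ we have $\|b_j\|^2\le0.975$. Therefore

$$\langle X,\mathcal T_0X\rangle\le0.975\sum_{j\notin J}\|Xb_j\|^2+0.005\big(\|XB_J\|_F^2+\|XU\|_F^2\big).$$

The three coefficients of $\|XU\|_F^2$ add up to $0.75$. By (3.8) and the inequality $(\alpha+\beta)^2\le\frac54\alpha^2+5\beta^2$,

$$\|XU\|_F^2\le\big(1.014\|XB_J\|_F+0.03\big)^2\le1.29\|XB_J\|_F^2+0.0045.$$

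Now $0.75\cdot1.29+0.005<0.975$ and $\|XB\|_F\le1$. Consequently,

$$\langle X,\mathcal GX\rangle\ge\lambda-\eta-0.975\|XB\|_F^2-0.0034\ge0.0017-2\eta>0.$$

This proves (b).

*Step 4: Proof of (c).* Write $\mathcal M=\sum_{j,k}c_{jk}U_j\otimes U_k$ with real $c_{jk}=c_{kj}$. Lemma III.2 provides an admissible family with $\langle Y'_k,U_j\rangle=c_{jk}$ for $j\ne k$. Let $\mathcal Z'$ be the corresponding operator from Lemma III.3. Since $\mathcal M\in\mathcal S$,

$$0=\operatorname{tr}(\mathcal Z'\mathcal M)=\sum_{j\ne k}c_{jk}^2.$$

Q.E.D.

### C. Post-Processing

Part (c) lets us replace alternating projections by a simultaneous diagonalization of the kind used in [17], [18]. We assume exact computation.

**Extraction algorithm**

1. Solve (3.2) and form $\mathcal M=\Lambda([w]\otimes[w])$.
2. Compute the linear space $\mathcal L$ of elements of $\mathcal S$ whose range lies in that of $\mathcal M$. Draw $\mathcal M'$ from a distribution with a density on $\mathcal L$.
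3. Find an eigenvector $X$ of $\mathcal M'\mathcal M^\dagger$ in the range of $\mathcal M$, where $\dagger$ denotes the pseudoinverse.
4. Take a nonzero column $w$ of $X$, and return $\hat w=w\,\big(\sum_k|w^Hx_k|^2/\sum_k|w^Hx_k|^4\big)^{1/2}$.

The last step minimizes $f$ on the line through $w$. Steps 2 and 3 serve only to separate tied minimizers.

## IV. Performance Analysis

Let $\Pi$ be the orthogonal projection that sets the first $d$ diagonal entries of an $m\times m$ Hermitian matrix to zero. Put $\Phi_k=[s_k]-I$. Constant modulus gives $\Pi\Phi_k=\Phi_k$. Independence of the entries of $s_k$, with the moment assumptions of Section II, gives $\mathbb E\langle\Phi_k,X\rangle^2=\kappa\|\Pi X\|_F^2$. The sampling errors are

$$\bar\Phi=\frac1N\sum_k\Phi_k,\qquad\mathcal F=\frac1N\sum_k\Phi_k\otimes\Phi_k-\kappa\Pi=\Pi\mathcal F\Pi.$$

Fix a confidence parameter $r\ge2+\log N$, and put

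$$\omega=r^{5/2}\sqrt{m/N}.$$

*Lemma IV.1:* Let $N\ge m^2r^5$, and fix at most $d$ unit vectors $q\in\mathbb F^m$. With probability at least $1-e^{-r}$,

$$\|\bar\Phi\|\le C\omega,\qquad\|\mathcal F\|\le C\sqrt m\,\omega,\tag{4.1}$$

and each of the fixed vectors satisfies

$$\|(\mathcal F[q])q\|\le C\omega\|\Pi[q]\|_F,\qquad|\langle[q],\mathcal F[q]\rangle|\le C\omega\|\Pi[q]\|_F^2.\tag{4.2}$$

The proof, which accounts for the overlap of the windows, is in Appendix B. We can now prove the main result.

***Theorem IV.1:*** There are absolute constants $C_0$ and $C$ with the following property. In the model (2.1), suppose that

$$\epsilon\le1/100,\qquad r\ge2+\log N,\qquad N\ge C_0m^2r^5.$$

Then the following hold with probability at least $1-e^{-r}$.

(a) The SDP (3.1) is exact.

(b) Up to phase, $f$ has at most $d$ global minimizers. From any optimal solution of (3.2), the extraction algorithm returns one of them, almost surely with respect to its own draw.

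(c) For every global minimizer $\hat w$ there are a delay $i$ and a phase $\theta$ such that

$$\|R^{1/2}(\theta\hat w-w_i)\|\le C(\epsilon+\omega\sqrt\epsilon),\qquad\mathrm{MSE}_i(\theta\hat w)\le(1+C\epsilon+C\omega)\,\epsilon.\tag{4.3}$$

*Proof:* Let $W=\begin{pmatrix}H&\sigma I\end{pmatrix}^HR^{-1/2}$. Then $W^HW=I$, $w^Hx_k=(Wz)^Hs_k$, and $(Wz)_j=b_j^Hz$ for $j\le d$. We work on the event of Lemma IV.1 for the vectors $Wv_i$, $i\in J$. By Lemma III.1,

$$\|\Pi[Wv_i]\|_F^2=1-F_0(v_i)\le2\epsilon_i.\tag{4.4}$$

The quantity $\sqrt m\,\omega\le C_0^{-1/2}$ can be made as small as needed.

*Step 1: Reduction to the sphere.* This is the usual elimination of the equalizer gain [16]. Put $\Delta=W^H\bar\Phi W$. The sample mean and sample variance of $|w^Hx_k|^2$ are

$$P(z)=z^H(I+\Delta)z\ge\tfrac12\|z\|^2,$$

$$\nu(z)=\kappa\big(\|z\|^4-F_0(z)\big)+\langle[Wz],\mathcal F[Wz]\rangle-(z^H\Delta z)^2.$$

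We have $f=\nu+(P-1)^2$. With $\mu=\min_{z\ne0}\nu/P^2\ge0$, this becomes

$$f-\frac\mu{1+\mu}=(\nu-\mu P^2)+(1+\mu)\Big(P-\frac1{1+\mu}\Big)^2.\tag{4.5}$$

The two terms on the right are nonnegative and have a common zero. Hence $f_{\min}=\mu/(1+\mu)$. Define the self-adjoint operator $\mathcal E$ by

$$\kappa\,\mathcal EX=-W^H\big(\mathcal F(WXW^H)\big)W+\langle\Delta,X\rangle\Delta+\mu(\Delta X+X\Delta+\Delta X\Delta).$$

With $F$ as in Theorem III.1, we obtain

$$\nu-\mu P^2=\kappa\big(\lambda\|z\|^4-F(z)\big),\qquad\lambda=1-\mu/\kappa.\tag{4.6}$$

The left side is nonnegative and vanishes at some $z\ne0$. Thus $\lambda$ is the maximum of $F$ on the sphere.

*Step 2: Size of the perturbation.* Let $i\in J$. The $i$th diagonal entry of $\bar\Phi$ is zero, and the entries of $Wv_i$ other than the $i$th have norm $\sqrt{t_i}$. Hence

$$|v_i^H\Delta v_i|\le3\sqrt{t_i}\,\|\bar\Phi\|\le C\omega\sqrt{\epsilon_i}.\tag{4.7}$$

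Choose $i_0$ with $\epsilon_{i_0}=\epsilon$. Evaluating $\nu/P^2$ at $v_{i_0}$ and using (4.2) and (4.4) gives $\mu\le C\epsilon$. Now (4.1), (4.2), (4.4), (4.7) and $\|\Delta\|_F^2\le Cm\omega^2$ yield

$$\|\mathcal E\|\le C\sqrt m\,\omega,\qquad\xi_i\le C\omega\sqrt{\epsilon_i},\qquad|F(v_i)-F_0(v_i)|\le C\omega\epsilon_i.\tag{4.8}$$

In particular $\sum_i\xi_i^2\le Cm\omega^2$, so (3.6) holds when $C_0$ is large. Equations (3.7), (4.5) and (4.6) show that $f-f_{\min}\in\mathcal D$. This proves (a).

*Step 3: The optimal solutions.* Let $\Lambda$ be optimal in (3.2), and let $\mathcal M_z=\Lambda([z]\otimes[z])$. Since $\Lambda(f-f_{\min})=0$, the functional $\Lambda$ annihilates each term of our sum of squares. Thus $\operatorname{tr}(\mathcal G\mathcal M_z)=0$, and the range of $\mathcal M_z$ lies in $\mathcal K$. By Theorem III.1(b) and (c),

$$\mathcal M_z=\sum_{i\in J}\pi_iU_i\otimes U_i,\qquad\pi_i\ge0,\qquad\pi_i\gamma_i=0.$$

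Cauchy–Schwarz, applied to the last square in (4.5), gives $\Lambda(P^2)=(1+\mu)^{-2}$. Hence $\mathcal M_z\ne0$.

The $U_i$ are linearly independent, since $\langle D_i,U_j\rangle=\delta_{ij}$. Taking $\Lambda$ to be evaluation at a minimizer therefore shows that every global minimizer is, up to phase, one of the points

$$\hat z_i=\big((1+\mu)P(u_i)\big)^{-1/2}u_i,\qquad\gamma_i=0.\tag{4.9}$$

Conversely, all these points are minimizers by (4.5).

Return to an arbitrary optimal $\Lambda$, and put $X_i=[R^{-1/2}u_i]$. The change of variables preserves $\mathcal S$. Hence $\mathcal M=\sum_i\pi_iX_i\otimes X_i$, and $\mathcal L$ consists of the operators $\sum_{\pi_i>0}\pi'_iX_i\otimes X_i$. By linear independence,

$$\mathcal M'\mathcal M^\dagger X_i=(\pi'_i/\pi_i)X_i\qquad(\pi_i>0).$$

These eigenvalues are almost surely distinct. The algorithm therefore selects a multiple of one $X_i$ and returns the corresponding minimizer. This proves (b).

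*Step 4: Error bounds.* Suppose that $\gamma_i=0$. Lemma III.1(a), Theorem III.1(a) and (4.8) give

$$(1-\epsilon)^2-C\omega\epsilon\le F(v_{i_0})\le F(u_i)\le1-2\epsilon_i(1-\epsilon_i)+C\omega\epsilon_i.$$

Since $\epsilon_i\le1/40$, this first implies $\epsilon_i\le2\epsilon$, and then $\epsilon_i\le(1+C\epsilon+C\omega)\epsilon$.

Next, $\|u_i-v_i\|\le C\omega\sqrt\epsilon$, so (4.7) gives $|P(u_i)-1|\le C\omega\sqrt\epsilon$. Combining (4.9) with $\mu\le C\epsilon$ and $\|v_i-b_i\|\le6\epsilon$, we obtain

$$\|\hat z_i-b_i\|\le C(\epsilon+\omega\sqrt\epsilon).$$

Together with (2.3), this proves (c). Q.E.D.

## V. Fractionally Spaced Equalizers

With enough channel diversity, $H$ has full column rank. This is the setting of (1.1). Let $h$ be the smallest singular value of $H$, and let

$$\mathcal W_0=\{w:H^Hw=\theta e_i\text{ for some delay }i\text{ and phase }\theta\},$$

where $e_i$ is the $i$th coordinate vector. These perfect equalizers are optimal for the noise-free cost.

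*Corollary V.1:* Let $H$ have full column rank, and let $r$ and $N$ be as in Theorem IV.1.

(a) If $\sigma\le h/10$, then with probability at least $1-e^{-r}$ the SDP is exact and the extracted equalizer satisfies

$$\operatorname{dist}(\hat w,\mathcal W_0)\le\frac Ch\Big(\frac{\sigma^2}{h^2}+\omega\,\frac\sigma h\Big).\tag{5.1}$$

(b) There is an event $\Omega$ of probability at least $1-e^{-r}$, not depending on $\sigma$, on which the following holds. For every $\sigma\le h/(10\sqrt d)$, the SDP is exact and $\operatorname{dist}(\hat w,\mathcal W_0)\le C\sigma/h^2$.

*Proof:* We have

$$0\preceq I-B^HB=\sigma^2(H^HH+\sigma^2I)^{-1}\preceq(\sigma/h)^2I.$$

Thus $\epsilon_j\le(\sigma/h)^2$ for every $j$, and Theorem IV.1 applies. With $\hat z=\theta R^{1/2}\hat w$,

$$h\operatorname{dist}(\hat w,\mathcal W_0)\le\|B^H\hat z-e_i\|\le\|\hat z-b_i\|+\|(B^HB-I)e_i\|.$$

This proves (a).

For (b), let $\Omega$ be the event (4.1). Since $\mathcal F=\Pi\mathcal F\Pi$, on $\Omega$ the bounds (4.2) hold for all unit $q$ with $\sqrt m\,\omega$ in place of $\omega$. Make the same replacement in the last two bounds of (4.8). Since $\sum_j\epsilon_j\le1$, we still have $\sum_i\xi_i^2\le Cm\omega^2$. The remaining argument is unchanged and gives (5.1) with $\sqrt m\,\omega\le1$ in place of $\omega$. Q.E.D.

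At a fixed block length, the distance on $\Omega$ is therefore $O(10^{-\mathrm{SNR}/20})$. There is also a bound in expectation over all noise realizations. It applies to any post-processing with bounded output, which is assumed in [1].

*Proposition V.1:* Let $H$, $r$ and $N$ be as in Corollary V.1, and let $\sigma\le1$. For every symbol block outside a set of probability at most $e^{-r}$, the following holds. If $w$ is any measurable function of the data with $\|w\|\le\rho$, then

$$\mathbb E\operatorname{dist}(w,\mathcal W_0)\le K\Big(\sigma+\mathbb E\sqrt{f(w)-\bar\tau}\Big).$$

The expectation is over the noise, and $K$ depends only on $H$ and $\rho$.

*Proof:* Let $f_0=\nu_0+(P_0-1)^2$ be the noise-free cost, decomposed as in Section IV. For $q=H^Hw$, put $\alpha=\|q\|^2$ and $\beta=\alpha-\max_i|q_i|^2$. Applying (4.1) to $q$ padded with zeros gives, for all $q$,

$$\nu_0\ge\tfrac12\Big(\alpha^2-\sum_i|q_i|^4\Big)\ge\tfrac12\alpha\beta,\qquad|P_0-\alpha|\le3\sqrt{\alpha\beta}.$$

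These inequalities involve only the symbols. Fix a block for which they hold. Then $\sqrt{\alpha\beta}+|\alpha-1|\le C\sqrt{f_0}$. Since $\sqrt\beta\le\sqrt{\alpha\beta}+|\alpha-1|$,

$$h\operatorname{dist}(w,\mathcal W_0)\le|\alpha-1|+2\sqrt\beta\le C\sqrt{f_0(w)}.$$

Enlarge $\rho$ so that the ball of radius $\rho$ contains some $w_0\in\mathcal W_0$. On this ball, the triangle inequality gives

$$|\sqrt f-\sqrt{f_0}|\le\sigma\Xi,\qquad\Xi=K'\Big(\frac1N\sum_k(1+\|g_k\|^2)^2\Big)^{1/2},$$

with $K'=K'(H,\rho)$. Hence $\bar\tau\le f(w_0)\le\sigma^2\Xi^2$, and $\sqrt{f_0(w)}\le2\sigma\Xi+\sqrt{f(w)-\bar\tau}$. Taking expectations completes the proof. Q.E.D.

The residual $f(w)-\bar\tau$ is the quantity controlled by the eigenvalue threshold in [1]. Any bounded output with mean residual $O(\sigma^2)$ has expected distance $O(\sigma)$, and the proof shows that $w_0$ meets this tolerance.

*Proposition V.2:* Let $H$ have full column rank, and put $t=\sigma/(2\sqrt N\|H\|_F)$. For any estimator, there is a channel among $H$ and $(1+t)H$ for which its distance to the perfect equalizers is at least $t/(2(1+t)\|H\|)$ with probability at least $0.3$.

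*Proof:* Even if the symbols are revealed, the Kullback–Leibler divergence between the two data laws is at most $t^2N\|H\|_F^2/\sigma^2=1/4$. By Pinsker's inequality, their total variation distance is less than $0.4$. The two sets of perfect equalizers satisfy $\|H^Hw\|=1$ and $\|H^Hw\|=1/(1+t)$, so they are at least $t/((1+t)\|H\|)$ apart. The two success events are therefore disjoint, and the two failure probabilities add up to at least $0.6$. Q.E.D.

Thus no bound that is locally uniform in the channel can improve on the order $\sigma/\sqrt N$.

## VI. Examples

### A. Baud Spaced Channels With Spectral Nulls

Let $p=1$, and take any nonzero channel of memory $L$. Perfect equalization is generally impossible, so (1.1) does not apply. However, $H$ has full row rank, and

$$\epsilon\le\frac1d\sum_i\epsilon_i=\frac{L+\sigma^2\operatorname{tr}R^{-1}}{n+L}.$$

The condition $\epsilon\le1/100$ therefore holds whenever $n\ge100L$ and $\sigma$ is small enough, wherever the channel zeros lie.

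For the channel $(1,1)$, every $\epsilon_i$ tends to $1/(n+1)$ as $\sigma\to0$. For $n\ge100$ there are then $n+1$ competing vectors in $\mathbb F^n$. This is why Lemma III.3 must allow linear dependence.

### B. A Channel With a Gap

*Proposition VI.1:* Over either field, there is a channel with $p=4$, $\ell=1$ and $\sigma=1$ for which, almost surely, $\bar\tau<f_{\min}$ for all sufficiently large $N$.

*Proof:* Consider

$$\chi(z)=|z_1z_2|^2+|z_2z_3|^2+|z_3z_1|^2+|z_4|^4-4\operatorname{Re}(z_1z_2\bar z_3\bar z_4).$$

This form is nonnegative by the arithmetic–geometric mean inequality, and it vanishes at $(1,1,1,1)$. Its restriction to $\mathbb R^4$ is the Choi–Lam form, which is not a sum of squares [19].

The forms $|b^Hz|^4$ span all forms $\langle[z],\mathcal T[z]\rangle$, as one sees by projecting $\mathcal T$ onto $\mathcal S$. This space contains $\chi$. The average of $|b^Hz|^4$ over unit $b$ is a positive multiple of $\|z\|^4$. So every nonzero functional that is nonnegative on all $|b^Hz|^4$ is positive at $\|z\|^4$, and $\|z\|^4$ is interior to the cone they generate. After scaling, there are therefore $\lambda,t>0$ and a matrix $B$ with $\|B\|<1$ such that

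$$\sum_j|b_j^Hz|^4=\lambda\|z\|^4-t\chi(z).$$

Evaluation at a zero of $\chi$ gives $\lambda<1$. Take $H=(I-BB^H)^{-1/2}B$, which is a convolution matrix because $\ell=1$. Then $R^{-1/2}H=B$.

Put $\mu=\kappa(1-\lambda)$ and $c=1/(1+\mu)$. As in (4.5), the expected cost $f_\infty$ satisfies

$$f_\infty-\min f_\infty=\kappa t\chi+(1+\mu)(\|z\|^2-c)^2.$$

Suppose this equals $\sum_j(\psi_{j2}+\psi_{j1}+\psi_{j0})^2$, with $\psi_{jk}$ homogeneous of degree $k$. Average over $\pm z$, restrict to $\|z\|^2=c$, and extend by homogeneity. This gives

$$\kappa t\chi=\sum_j\big(\psi_{j2}+\psi_{j0}\|z\|^2/c\big)^2+\sum_j\psi_{j1}^2\|z\|^2/c,$$

a contradiction. Thus $f_\infty-\min f_\infty\notin\mathcal D$.

By the strong law, the coefficients of $f$ converge almost surely to those of $f_\infty$. The minima converge too, because the quartic part of $f_\infty$ is positive definite. Since $\mathcal D$ is closed, $f-f_{\min}\notin\mathcal D$ for all large $N$. Q.E.D.

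## VII. Conclusion

For i.i.d. CM symbols in Gaussian noise, a Wiener error of at most $1/100$ and a nearly quadratic block length make the SDP of [1] exact with high probability. Its solution then gives an equalizer whose MSE is within a factor $1+O(\epsilon+\omega)$ of the best linear equalizer of the same length. Under channel diversity, the error has the optimal order in $\sigma$.

Some restriction on the channel is necessary, but we have not optimized the threshold $1/100$ or computed $C_0$. We do not know whether exactness requires a quadratic block length.

## Appendix A

This appendix proves the two interpolation lemmas. All indices range over $J$.

*Proof of Lemma III.2:* For $j\ne k$, put $\tilde u_j=Q_ku_j$ and $\alpha_j=\|\tilde u_j\|^2\ge0.96$. For $A=\sum_{i\ne k}c_iU_i$, the required equations are

$$\sum_{i\ne k}|\tilde u_i^H\tilde u_j|^2c_i=\theta_j.$$

Row $j$ has diagonal entry $\alpha_j^2$ and total sum at most $1.1\alpha_j$. The system is therefore diagonally dominant, with margin at least $\alpha_j(2\alpha_j-1.1)\ge0.78$. It has a solution with $\max|c_i|\le\max|\theta_j|/0.78$. Finally, $\sum_iU_i\preceq1.1I$ gives $\|A\|\le1.1\max|c_i|$. Q.E.D.

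*Proof of Lemma III.3:* We construct an approximate solution and then iterate. Normalize so that $\max_k\|Y_k\|\le1$. The numbers $c_{kj}=\langle Y_k,U_j\rangle$ are symmetric, vanish for $j=k$, and have modulus at most one. Set

$$T_k=\sum_jc_{kj}U_j,\qquad Z_k=Y_k-\tfrac12T_k.$$

By (3.4),

$$\|T_k\|\le1.1,\qquad\|Z_k\|\le1.55,\qquad\|T_ku_k\|\le0.21,\qquad|u_k^HT_ku_k|\le0.04.$$

In (3.5) with $X=U_k$, the term $i=k$ equals $Q_kZ_kQ_k=Y_k-\frac12Q_kT_kQ_k$. For $i\ne k$,

$$\langle Z_i,U_k\rangle=\tfrac12c_{ki}-\tfrac12c'_{ik},\qquad c'_{ik}=\sum_{j\ne k}c_{ij}|u_j^Hu_k|^2,\qquad|c'_{ik}|\le0.04.$$

It follows that

$$\mathcal ZU_k-Y_k=\tfrac12(T_k-Q_kT_kQ_k)-\tfrac12\sum_{i\ne k}c'_{ik}U_i+\sum_{i\ne k}|u_i^Hu_k|^2Z_i-(M_k+M_k^H),\tag{A.1}$$

where $M_k=\sum_{i\ne k}(u_k^Hu_i)Z_iu_ku_i^H$.

Writing $T_k$ in blocks along $u_k$ and its orthogonal complement gives $\|T_k-Q_kT_kQ_k\|\le0.04+0.21$. The matrix $M_k$ is the product of a matrix of Frobenius norm at most $1.55\cdot0.2$ with $U^H$, so $\|M_k\|\le1.55\cdot0.21$. The four terms of (A.1) therefore give

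$$\|\mathcal ZU_k-Y_k\|\le0.125+0.022+0.062+0.651=0.86.$$

The residual family $(Y_k-\mathcal ZU_k)$ is again admissible. Repeat the construction on the successive residuals and add the results. Since (3.5) is linear in the $Z_i$, the series converges to an exact solution with $\|Z_i\|\le1.55/0.14<12$. Q.E.D.

## Appendix B

This appendix proves Lemma IV.1. For a random scalar, vector, matrix or operator, write $|X|_s=(\mathbb E\|X\|^s)^{1/s}$.

*Tools.* Let $A_j$ be fixed $d_1\times d_2$ matrices, and let $\theta_j$ be independent random signs or standard real Gaussians. Put $v=\max\{\|\sum A_jA_j^H\|,\|\sum A_j^HA_j\|\}$. By [20, Th. 1.5],

$$\Pr\Big(\Big\|\sum_j\theta_jA_j\Big\|\ge t\Big)\le(d_1+d_2)e^{-t^2/(2v)}.$$

Integration gives

$$\Big|\sum_j\theta_jA_j\Big|_s\le C\sqrt{sv}\qquad\text{for }s\ge\max\{2,\log(d_1+d_2)\}.\tag{B.1}$$

Below, $d_1+d_2\le2m^2\le e^r$, so (B.1) applies whenever $s\ge r$.

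The entries of $s_k$ are independent, centered and uniformly sub-Gaussian. Hence, for $s\ge2$,

$$|q^Hs_k|_s\le C\sqrt s\,\|q\|,\qquad|\langle\Phi_k,X\rangle|_s\le Cs\|\Pi X\|_F.\tag{B.2}$$

The second bound is the Hanson–Wright inequality applied to $\Pi X$. To obtain it over either field, decouple the off-diagonal part [21, Th. 3.1.1] and apply the first bound twice. Bernstein's inequality handles the diagonal part, which is a weighted sum of independent centered chi-square variables.

*Blocks.* Divide $\{1,\dots,N\}$ into consecutive intervals $I_b$ of length $m$, the last possibly shorter. There are at most $2N/m$ of them. Blocks whose indices have the same parity are independent. We bound the sum over each parity class and add the two bounds.

Let $S_b$ have columns $s_k$, $k\in I_b$. Each symbol or noise sample occurs at most once in any row or column of $S_b$. Thus $S_b$ is a sum of independent scalars times partial permutation matrices, with $v\le m$. Symmetrize the symbol part, and split complex Gaussians into real and imaginary parts. Then (B.1) gives

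$$|S_b|_{4r}\le C\sqrt{mr}.\tag{B.3}$$

*Moment bounds for (4.1).* We use Rudelson's argument [22]. Suppose that at most $N$ independent positive semidefinite $G_b$ satisfy $|G_b|_r\le K$ and $\|\sum_b\mathbb EG_b\|\le2N$. Then $\big|\max_b\|G_b\|\big|_r\le N^{1/r}K\le eK$. Put $\Theta=|\sum_b(G_b-\mathbb EG_b)|_r$. Symmetrization, (B.1), the inequality $\sum G_b^2\preceq(\max\|G_b\|)\sum G_b$ and Cauchy–Schwarz give $\Theta^2\le CrK(N+\Theta)$. Hence

$$\Theta\le C\big(\sqrt{rKN}+rK\big).\tag{B.4}$$

For $G_b=S_bS_b^H$, (B.3) allows $K=Cmr$. Thus $|\bar\Phi|_r\le C\omega$.

For $G_b=\sum_{k\in I_b}\Phi_k\otimes\Phi_k$, observe that

$$\Big(\sum_{k\in I_b}\langle\Phi_k,X\rangle^2\Big)^{1/2}\le\|S_b^HXS_b\|_F+\sqrt m\,|\operatorname{tr}X|\le(\|S_b\|^2+m)\|X\|_F.$$

We may therefore take $K=Cm^2r^2$, and (B.4) gives $|\mathcal F|_r\le C\sqrt m\,\omega$.

*Moment bounds for (4.2).* For independent vectors or scalars $\zeta_b$, symmetrization and (B.1) give

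$$\Big|\sum_b(\zeta_b-\mathbb E\zeta_b)\Big|_r\le C\sqrt{rN/m}\,\max_b|\zeta_b|_r.\tag{B.5}$$

Fix a unit vector $q$, and put $\delta=\|\Pi[q]\|_F$, $y_k=q^Hs_k$ and $\phi_k=\langle\Phi_k,[q]\rangle$. By (B.2), $|\phi_k|_{4r}\le Cr\delta$ and $|\phi_ky_k|_{2r}\le Cr^{3/2}\delta$. Take

$$\zeta_b=\sum_{k\in I_b}\phi_k\Phi_kq=S_b(\phi_k\bar y_k)_{k\in I_b}-q\sum_{k\in I_b}\phi_k.$$

Hölder's inequality and (B.3) give $|\zeta_b|_r\le Cmr^2\delta$. By (B.5), $|(\mathcal F[q])q|_r\le C\omega\delta$.

Next take $\zeta_b=\sum_{k\in I_b}\phi_k^2$, for which $|\zeta_b|_r\le Cmr^2\delta^2$. Then (B.5) gives $|\langle[q],\mathcal F[q]\rangle|_r\le C\omega\delta^2$.

By Markov's inequality, each quantity exceeds $e^2$ times its moment bound with probability at most $e^{-2r}$. There are at most $2+2d\le e^r$ quantities, so a union bound proves the lemma. Q.E.D.

## References

[1] B. Maričić, Z.-Q. Luo, and T. N. Davidson, "Blind constant modulus equalization via convex optimization," *IEEE Trans. Signal Processing*, vol. 51, pp. 805–818, 2003.

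[2] D. Godard, "Self-recovering equalization and carrier tracking in two-dimensional data communication systems," *IEEE Trans. Commun.*, vol. 28, pp. 1867–1875, 1980.

[3] C. R. Johnson Jr. *et al.*, "Blind equalization using the constant modulus criterion: A review," *Proc. IEEE*, vol. 86, pp. 1927–1950, 1998.

[4] H.-D. Han, Z. Ding, and M. Zia, "A convex relaxation approach to higher-order statistical approaches to signal recovery," arXiv:1606.04794.

[5] A. Adler and M. Wax, "Constant modulus beamforming via convex optimization," arXiv:1704.03004.

[6] K. Wang, "Semidefinite relaxation based blind equalization using constant modulus criterion," arXiv:1808.07232.

[7] H. H. Zeng, L. Tong, and C. R. Johnson Jr., "Relationships between the constant modulus and Wiener receivers," *IEEE Trans. Inform. Theory*, vol. 44, no. 4, 1998.

[8] P. Schniter and C. R. Johnson Jr., "Bounds for the MSE performance of constant modulus estimators," *IEEE Trans. Inform. Theory*, vol. 46, no. 7, 2000.

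[9] D. Cifuentes, S. Agarwal, P. A. Parrilo, and R. R. Thomas, "On the local stability of semidefinite relaxations," arXiv:1710.04287.

[10] C. Cartis and W. Zhu, "When is polynomial optimization SoS-exact? Sufficient regularization and strict Gram representations," arXiv:2611.12697.

[11] T. Ma, J. Shi, and D. Steurer, "Polynomial-time tensor decompositions with sum-of-squares," arXiv:1610.01980.

[12] T. Schramm and D. Steurer, "Fast and robust tensor decomposition with applications to dictionary learning," arXiv:1706.08672.

[13] A. Auddy and M. Yuan, "Large dimensional independent component analysis: Statistical optimality and computational tractability," arXiv:2303.18156.

[14] A. S. Bandeira, N. Boumal, and A. Singer, "Tightness of the maximum likelihood semidefinite relaxation for angular synchronization," arXiv:1411.3272.

[15] B. Kivva and A. Potechin, "Exact nuclear norm, completion and decomposition for random overcomplete tensors via degree-4 SOS," arXiv:2011.09416.

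[16] P. A. Regalia, "On the equivalence between the Godard and Shalvi–Weinstein schemes of blind equalization," *Signal Processing*, vol. 73, 1999.

[17] L. De Lathauwer, J. Castaing, and J.-F. Cardoso, "Fourth-order cumulant-based blind identification of underdetermined mixtures," *IEEE Trans. Signal Processing*, vol. 55, 2007.

[18] A.-J. van der Veen and A. Paulraj, "An analytical constant modulus algorithm," *IEEE Trans. Signal Processing*, vol. 44, pp. 1136–1155, 1996.

[19] M.-D. Choi and T.-Y. Lam, "Extremal positive semidefinite forms," *Math. Ann.*, vol. 231, pp. 1–18, 1977.

[20] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, pp. 389–434, 2012.

[21] V. H. de la Peña and E. Giné, *Decoupling: From Dependence to Independence*. New York: Springer, 1999.

[22] M. Rudelson, "Random vectors in the isotropic position," *J. Funct. Anal.*, vol. 164, pp. 60–72, 1999.
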